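\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\St}{\operatorname{St}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Near-Optimal Decentralized Multicast Control with Polynomially Many Queues in Two-Way Networks of Bounded Asymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multicast traffic can be controlled in a fully decentralized way by queuing each packet according to the destinations it has yet to reach. The resulting policy of Cai, Llorca, Tulino, and Molisch is throughput- and cost-optimal, but keeps $2^D-1$ queues per node for $D$ destinations. The loss incurred by keeping only some of these queues was left open. In this paper, we study how many are needed for one multicast group, when link capacities are fixed and known and arrival rates are unknown. Suppose that every link has a reverse link whose capacity is within a factor $\beta$ of its own. We first show that $AD^c$ queues per node, selected offline, retain a $1-\epsilon$ fraction of the \emph{entire} stability region. Here $A$ and $c$ depend only on $\beta$ and $\epsilon$, and not on the size of the network or the number of sources. We then show that, for every fixed fraction, the best possible exponent $c$ grows as $2^{\Theta(\beta)}$. Without reverse links, any fixed fraction can require $2^{\Omega(D)}$ queues, even in networks with $O(D^2)$ links. The throughput guarantee extends to any fixed service chain. For symmetric networks without processing and fixed $\epsilon$, the queues can be selected in polynomial time.
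\end{abstract}

\begin{IEEEkeywords}
Multicast, back-pressure, distributed control, stability region, duplication trees, Steiner tree packing.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{L}{ive} media, shared virtual environments, and industrial monitoring all deliver the same stream to many users. Copying packets inside the network can raise throughput by a factor as large as the number $D$ of destinations. The controller must then decide where copies are made and which destinations each copy serves, usually without knowing the arrival rates.

Cai, Llorca, Tulino, and Molisch \cite{cai,caiicc} gave a decentralized solution, called generalized distributed cloud network control (GDCNC). Each packet carries a \emph{status}, the set of destinations it must still reach. Nodes keep one queue per status and use backlog differences to forward and split packets. The policy is throughput- and cost-optimal, but needs $2^D-1$ queues per node and examines about $3^D$ choices per link and time slot. The same authors therefore proposed GDCNC-R, which keeps only the statuses of a few duplication trees obtained by clustering the destinations. It lost about $2\%$ of the throughput in their experiments with three destinations, and they left open whether its loss can be bounded. This raises two questions:
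\begin{itemize}
\item \textbf{\emph{sufficiency:}} \emph{can polynomially many statuses, fixed before the arrival rates are known, retain nearly all of the stability region?}
\item \textbf{\emph{necessity:}} \emph{when they cannot, which property of the network is responsible?}
\end{itemize}
We answer both in the main model of \cite{cai}, which has one destination set, any number of sources, and fixed link capacities. The answer is governed by the asymmetry between the two directions of a link.

\subsection{Related Work}

Back-pressure \cite{tassiulas} and its drift-plus-penalty extension \cite{neely} solve the dynamic unicast problem with one queue per destination. For multicast, the policies of \cite{sarkar,bui,cho} work over routing trees given in advance, and their guarantees are relative to those trees. The policies of \cite{sinha,zhang} attain the whole stability region by solving a Steiner tree problem on global queue information. Decentralized optimal control is also possible when nodes combine packets by network coding \cite{ho}, or in broadcast, when neighbors compare the packets they hold \cite{massoulie}. As in \cite{cai}, we consider policies that do neither.

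For one \emph{known} arrival vector, linear programming shows that a number of routing trees linear in the network size suffices, although finding optimal ones is NP-hard \cite{jain}. This does not settle the first question. The network may be much larger than $D$, and different arrival vectors may need different trees. Fixing a few options before the demand is known is the subject of semi-oblivious routing \cite{hajiaghayi,zuzic}. There the options are complete paths, whereas here only the statuses are fixed and the paths remain adaptive. To our knowledge, no near-optimality guarantee was known for polynomially many statuses.

Our proofs use several earlier ideas. Lemma~\ref{lem:bd} is a capacitated form of the decomposition of Steiner trees into small components \cite{du,borchers}. Lemma~\ref{lem:order} is in the spirit of Karger's use of tree packings to count small cuts \cite{karger}. Link asymmetry was used as a parameter of multicast approximation by Ramanathan \cite{ramanathan}. Our treatment of symmetric networks relies on the known reduction of multicast to broadcast by splitting off relay nodes \cite{frank,jackson,bangjensen}. The small bipartite gadget behind Theorem~\ref{thm:oneway} is a variant of a lower bound for oblivious routing \cite{azar}.

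\subsection{Contributions}

The main new step is a separation lemma (Lemma~\ref{lem:sep}). At a small expense in capacity, routes can be cut at destination nodes so that their long parts, and the parts that start at sources, lie almost entirely on links that destinations can barely reach. The remaining short parts can then be replaced by those of a solution for a \emph{different} arrival vector. As a result, polynomially many stored solutions serve the whole region.

Our results are as follows:
\begin{enumerate}
\item If every link has a reverse link of capacity within a factor $\beta$, then $AD^c$ statuses retain a $1-\epsilon$ fraction of the stability region, where $A=A(\beta,\epsilon)$ and $c=2^{O(\beta/\epsilon^2)}$. If unit costs are positive and obey the same ratio bound, a further logarithmic factor gives a cost guarantee (Theorem~\ref{thm:main}).
\item For every fixed fraction, an exponent $2^{\Omega(\beta)}$ is necessary as $\beta$ grows (Theorem~\ref{thm:twoway}).
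\item In acyclic networks with $O(D^2)$ links, any fixed fraction can require $2^{\Omega(D)}$ statuses (Theorem~\ref{thm:oneway}). Both lower bounds are unconditional and allow the statuses to be tailored to the network.
\item The throughput guarantee extends to any fixed service chain (Proposition~\ref{prop:agi}). In symmetric routing networks and for fixed $\epsilon$, the statuses can be computed in polynomial time (Proposition~\ref{prop:sym}).
\end{enumerate}

\textbf{Organization:} Sections~\ref{sec:model} and~\ref{sec:policy} describe the model and the restricted policy. Section~\ref{sec:upper} constructs the statuses, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:ext} treats the extensions, and Section~\ref{sec:conc} concludes.

\textbf{Notation:} For a vector $x$ indexed by links, $\bar x$ is its reversal, $\bar x_{ij}=x_{ji}$, and $x|_R$ equals $x$ on the link set $R$ and zero elsewhere. We write $\ip{x}{y}$ for the inner product and $\overline{\{z(t)\}}$ for the upper limit of the time averages of $\mathbb{E}\,z(t)$. A subscript $\min$ denotes the smallest entry of a vector.

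\section{System Model}\label{sec:model}

\subsection{Network Model}

The network is a directed graph $(\cV,\cE)$ operating in slotted time. Link $(i,j)$ has capacity $C_{ij}>0$ and unit cost $e_{ij}\ge0$.

\begin{definition}
For $\beta\ge1$, a network is \emph{$\beta$-two-way} if it is connected and every link $(i,j)$ has a reverse link with $C_{ij}\le\beta C_{ji}$. It is \emph{symmetric} if this holds with $\beta=1$.
\end{definition}

\subsection{Arrival Model}

Every packet must reach all nodes of a destination set $\cD$, with $D=|\cD|\ge2$. Packets originate at a nonempty set of sources outside $\cD$, each of which can reach every destination. The arrivals $a_i(t)$ are bounded and i.i.d.\ over time. Their mean vector $\lambda=(\lambda_i)$ is unknown to the controller.

\subsection{Status Families}

A \emph{status} is a nonempty subset of $\cD$, and a new packet has status $\cD$. A duplication replaces a packet by two copies whose statuses partition its own. A packet of status $\{d\}$ at node $d$ is delivered.

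\begin{definition}
A \emph{status family} $\cF$ is a set of statuses that contains $\cD$, and in which every member with more than one element is a disjoint union of two members. We write $N=|\cF|$.
\end{definition}

The duplication choices of $\cF$ are the pairs $(q,s)$ with $q,s\in\cF$, $s\subseteq q$, and $q\setminus s\in\cF\cup\{\emptyset\}$. Under choice $(q,s)$, the copy of status $s$ is transmitted and the other copy stays.

\begin{remark}
A duplication tree \cite{cai} is a recursive splitting of $\cD$ into singletons. Any $K$ such trees give a status family with $N\le K(2D-1)$. Conversely, each choice belongs to some duplication tree, so $N^2$ trees contain all choices of $\cF$. The two measures of complexity are thus polynomially related.
\end{remark}

\section{Policy Space and Restricted Stability Region}\label{sec:policy}

\subsection{Restricted Stability Region}

A \emph{route} from source $i$ is a finite rooted tree, with at most two children per vertex, whose vertices are placed at network nodes. The root is placed at $i$, and the leaves are placed bijectively at the destinations. Each edge either follows a link or is a \emph{loop edge}, with both ends at one node. The status of a vertex, and of the edge above it, is the set of destinations at the leaves below it. An \emph{$\cF$-route} has all its statuses in $\cF$. The \emph{load} of a route counts its edges on each link. We use ``vertex'' and ``edge'' for routes, and ``node'' and ``link'' for the network.

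An \emph{$\cF$-packing} of $\lambda$ is a finite set of $\cF$-routes with positive weights, in which the routes from source $i$ have total weight $\lambda_i$. Its load $x$ is the weighted sum of their loads. Let $\Lambda_\cF$ be the set of vectors $\lambda$ that have an $\cF$-packing with $x\le C$, and let $h_\cF(\lambda)$ be the least cost $\ip{e}{x}$ of such a packing.

A policy that uses only statuses in $\cF$ delivers each packet along an $\cF$-route, so it cannot be stable outside $\Lambda_\cF$. When all statuses are allowed, we obtain the (closed) multicast stability region $\Lambda$ and the optimal cost $h^\star(\lambda)$ of \cite{cai}.

Given link lengths $\ell\ge0$, let $W_\ell(i)$ be the least length of an $\cF$-route from $i$, with links counted with multiplicity.

\begin{lemma}\label{lem:dual}
Let $\cX\subset\mathbb{R}_+^{\cE}$ be nonempty, compact, convex, and downward closed. Then $\lambda$ has an $\cF$-packing with load in $\cX$ if and only if
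\begin{equation}\label{eq:dual}
\sum_i\lambda_iW_\ell(i)\le\max_{x\in\cX}\ip{\ell}{x}\qquad\text{for all }\ell\ge0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The vectors that dominate the load of an $\cF$-packing of $\lambda$ form a convex, upward closed set. It is closed, because removing cycles from the stretches of constant status leaves finitely many route loads. It misses $\cX$ exactly when some $\ell\ge0$ strictly separates the two sets. The minimum of $\ip{\ell}{\cdot}$ over it is the left side of \eqref{eq:dual}.
\end{IEEEproof}

\subsection{Restricted Control Algorithm}

Node $i$ keeps a backlog $Q_i^{(q)}(t)$ for each $q\in\cF$, with $Q_i^{(\emptyset)}=0$ and $Q_d^{(\{d\})}=0$. Algorithm~\ref{alg} is the rule of \cite{cai} restricted to $\cF$. We adopt two conventions so that no other status is created. First, node $i$ can duplicate without transmitting, over a free loop $(i,i)$ of capacity $\sum_{j\ne i}C_{ij}$. Second, a packet that merely passes through a destination keeps its status.

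\begin{algorithm}[t]
\caption{GDCNC restricted to $\cF$}\label{alg}
\begin{algorithmic}[1]
\FOR{each slot $t$ and each link or loop $(i,j)$}
\STATE For each choice $(q,s)$ of $\cF$, set $w_{ij}^{(q,s)}=Q_i^{(q)}(t)-Q_i^{(q\setminus s)}(t)-Q_j^{(s)}(t)-Ve_{ij}$.
\STATE If the largest weight is positive, give the whole capacity to a choice that attains it.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:queue}
Let the network be strongly connected, $V>0$, $0<\zeta<1$, and $\lambda\in(1-\zeta)\Lambda_\cF$. Then Algorithm~\ref{alg} has operational cost $h(t)$ and backlog $Q(t)$ satisfying
\[
\overline{\{h(t)\}}\le h_\cF(\lambda)+\frac BV,\qquad
\overline{\{\|Q(t)\|_1\}}\le\frac{|\cV|ND\,(B+V\ip{e}{C})}{\zeta C_{\min}},
\]
where $B$ depends only on the network and the bound on the arrivals.
\end{proposition}

\begin{IEEEproof}
This is the drift argument of \cite{neely,cai}, with an $\cF$-packing as the reference solution. See Appendix~\ref{app:queue}.
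\end{IEEEproof}

The algorithm uses only the backlogs of neighbors and examines at most $N^2$ choices per link. It remains to find a small family for which $\Lambda_\cF$ is large.

\section{Polynomial Status Families for Two-Way Networks}\label{sec:upper}

\begin{theorem}\label{thm:main}
For every $\beta\ge1$ and $0<\epsilon<1$, there are constants $A=A(\beta,\epsilon)$ and $c=2^{O(\beta/\epsilon^2)}$ for which the following hold in every $\beta$-two-way network.
\begin{enumerate}
\item[a)] Some status family with $N\le AD^c$ satisfies $(1-\epsilon)\Lambda\subseteq\Lambda_\cF$.
\item[b)] Suppose also that $0<e_{ij}\le\beta e_{ji}$ on all links, and let $\rho=\ip{e}{C}/(e_{\min}C_{\min})$. Then some status family with $N\le AD^c\log_2\rho$ satisfies $(1-\epsilon)\Lambda\subseteq\Lambda_\cF$ and $h_\cF((1-\epsilon)\lambda)\le h^\star(\lambda)$ for all $\lambda\in\Lambda$.
\end{enumerate}
\end{theorem}

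The family depends on the network, but not on $\lambda$. The rest of this section proves the theorem.

We fix a cost budget $h>0$ and work with the load set
\[
\cX=\{x\ge0:\ x\le C,\ \ip{e}{x}\le h\}.
\]
For part a) we take $e=0$. In both parts, $x\in\cX$ implies $\bar x\in\beta\cX$. Call $\lambda$ \emph{admissible} if it has a packing, with arbitrary statuses, whose load is in $\cX$. Call $\ell\ge0$ \emph{normalized} if $\max_{x\in\cX}\ip{\ell}{x}=1$. By scaling $C$ and $h$ together, we assume that the largest total rate $\|\lambda\|_1$ of an admissible vector is $1$. We use the constants
\begin{equation}\label{eq:const}
\eta=\frac{\epsilon}{42},\quad k=2^{\lceil2\beta/\eta\rceil},\quad
\Gamma=\frac{21k\beta}{\eta^2},\quad J=\Big\lceil\frac2\eta\Big\rceil,\quad m=\lfloor\Gamma^J\rfloor .
\end{equation}

\subsection{Waypoints and Pieces}

We equip a route with \emph{waypoints}. These are non-root vertices placed at destinations, and they include all leaves. A waypoint need not be a delivery. Two edges belong to the same \emph{piece} if they are connected through vertices that are not waypoints. The piece containing the root is the \emph{source piece}. Every other piece is a \emph{relay piece} and starts at a waypoint. The lowest vertices of a piece are waypoints, called its \emph{ends}.

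A route or packing is \emph{$k$-restricted} if every piece has at most $k$ ends. A piece inherits the weight of its route, and all totals over pieces are weighted accordingly.

\begin{lemma}\label{lem:bd}
Every admissible $\lambda$ has a $k$-restricted packing with load in $(1+\eta)\cX$.
\end{lemma}

\begin{IEEEproof}
At regularly spaced branching levels, the packet makes a detour to a destination and back. See Appendix~\ref{app:pieces}.
\end{IEEEproof}

\begin{definition}
The \emph{exposure} $\chi(R)$ of a link set $R$ is the largest total weight of a set of walks, with load in $\cX$, each of which starts at a destination and uses a link of $R$.
\end{definition}

Exposure is monotone and subadditive. If a set of relay pieces has load in $2\cX$, then those that use a link of $R$ have total weight at most $2\chi(R)$.

\begin{lemma}[Separation]\label{lem:sep}
Let $\lambda$ be admissible and $\ell$ normalized. There are a $k$-restricted packing of $\lambda$ with load in $(1+2\eta)\cX$, a threshold $\tau\in\{\eta\Gamma^{-t}:t=0,\dots,J-1\}$, and a link set $R$ such that
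\begin{equation}\label{eq:sep}
\chi(R)\le\eta/\tau,\qquad \ip{\ell}{x^{\mathrm L}|_{\cE\setminus R}}\le6\eta .
\end{equation}
Here $x^{\mathrm L}$ is the load of the source pieces together with the relay pieces of length greater than $\tau$.
\end{lemma}

\begin{IEEEproof}
We cut long pieces by further detours wherever a maximum flow from the destinations can supply them. The links where it cannot have bounded exposure, and a pigeonhole argument selects the scale. See Appendix~\ref{app:pieces}.
\end{IEEEproof}

Relay pieces of length greater than $\tau$ are called \emph{long}, and the others \emph{short}. We write $x^{\mathrm S}$ for the load of the short pieces.

\subsection{Destination Clustering}

Let $\dist_\ell$ be the shortest-path metric for the symmetric lengths $\ell+\bar\ell$.

\begin{lemma}\label{lem:order}
There is a list of at most $D^2$ orderings of $\cD$ such that, for every normalized $\ell$, some listed ordering $d_1,\dots,d_D$ satisfies $\sum_{t<D}\dist_\ell(d_t,d_{t+1})\le4\beta$.
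\end{lemma}

\begin{IEEEproof}
Take a packing of total weight $1$ with load $x\in\cX$, and order the leaves of each route by depth-first search. The search crosses each edge at most twice. For every normalized $\ell$, the weighted average of the sum is therefore at most $2\ip{\ell}{x+\bar x}\le4\beta$. This average depends only on the frequency with which each of the $\binom D2$ pairs is consecutive. By Carath\'eodory's theorem, a distribution on at most $D^2$ of the orderings has the same frequencies.
\end{IEEEproof}

Fix $\ell$ and $\tau$, and set $\delta=\eta\tau/(2k+3)$. Cut the ordering given by Lemma~\ref{lem:order} into at most $4\beta/\delta+1\le\Gamma^J$ intervals of $\dist_\ell$-diameter at most $\delta$. We call them \emph{clusters}. There are at most $m$ clusters, so at most $D^2\cdot D^{m-1}$ clusterings can arise over all $\ell$ and $\tau$.

Let $\hat u$ be the first member of the cluster of $u$. The \emph{pattern} of a set $Y\subseteq\cD$ is $\hat Y=\{\hat u:u\in Y\}$. A relay piece has \emph{type} $(u,Y)$ if it starts at destination $u$ and its ends are placed at the set $Y$. The pattern of a source piece is the pattern of the set at which its ends are placed. There are at most $2^m$ patterns, and at most $D^{k+1}$ types with $|Y|\le k$.

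Let $\St_\ell(i,Y)$ be the least length of a directed tree from node $i$ that reaches $Y$. For $u\in\cD$, following the ordering in both directions shows that $\St_\ell(u,Y)\le4\beta$. Moving within a cluster has length at most $\delta$, so
\begin{equation}\label{eq:move}
\St_\ell(i,Y')\le\St_\ell(i,Y)+k\delta\qquad\text{if }\hat Y'=\hat Y\text{ and }|Y'|\le k .
\end{equation}
Likewise, $|\St_\ell(u,Y)-\St_\ell(\hat u,\hat Y)|\le(k+1)\delta$ for every type. The \emph{price table}
\[
g(u,Y)=\delta\big\lfloor\St_\ell(\hat u,\hat Y)/\delta\big\rfloor+(k+2)\delta
\]
therefore satisfies
\begin{equation}\label{eq:price}
\St_\ell(u,Y)\le g(u,Y)\le\St_\ell(u,Y)+\eta\tau .
\end{equation}
The \emph{price} of a relay piece is the value of $g$ at its type.

\subsection{Proposed Status Family}\label{sec:family}

For each admissible $\lambda$ and normalized $\ell$, fix the objects given by Lemma~\ref{lem:sep}. The \emph{signature} of $(\lambda,\ell)$ consists of $\tau$, the clustering, the table $g$, and the following numbers:
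\begin{itemize}
\item for each pattern $P$, the weight $\omega_P$ of the source pieces with pattern $P$, rounded down to a multiple $\tilde\omega_P$ of $\eta/(2^m\beta)$;
\item the total price of the long pieces, rounded up to a multiple $b$ of $\eta$;
\item the cost $\ip{e}{x^{\mathrm S}}$, rounded up to a multiple $z$ of $\eta h$.
\end{itemize}
Let $Z_{\mathrm{long}}\le2$ be the total length of the long pieces. By \eqref{eq:price}, the price of a long piece is at most $1+\eta$ times its length, so
\begin{equation}\label{eq:b}
b\le Z_{\mathrm{long}}+3\eta .
\end{equation}
Given the clustering, the number of possible values of all other entries is bounded in terms of $\beta$ and $\epsilon$. Hence there are at most $A'D^{m+1}$ signatures, with $A'=A'(\beta,\epsilon)$.

\begin{definition}
A \emph{template} for a signature is a finite weighted set of $k$-restricted routes, with each relay piece tagged long or short, such that:
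\begin{enumerate}
\item[T1)] the source pieces of each pattern $P$ have weight at least $\tilde\omega_P$;
\item[T2)] the long pieces have total price at most $b$;
\item[T3)] each short piece has price at most $2\tau$, and the load $x'$ of the short pieces satisfies $x'\le(1+2\eta)C$ and $\ip{e}{x'}\le z$.
\end{enumerate}
\end{definition}

Every signature that occurs has a template, namely any packing that gave rise to it. Choose one template per signature.

The \emph{profile} of a route consists of the indicator vector of the pattern of its source piece and its number of relay pieces of each type. By Carath\'eodory's theorem for cones, at most $2^m+D^{k+1}$ routes of the template can be reweighted to give the same total profile. We call these routes \emph{stored}.

The family $\cF$ consists of
\begin{enumerate}
\item[(i)] all intervals of the orderings in Lemma~\ref{lem:order}, and
\item[(ii)] for each piece of each stored route, all nonempty unions of the statuses of its ends.
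\end{enumerate}
This is a status family. An interval splits into intervals, a union of several end statuses splits into smaller unions, and a single end status splits as it does in its route.

A route has $2D-1$ distinct statuses and at most $D-1$ pieces with more than one end. Therefore
\begin{equation}\label{eq:size}
N\le D^4+A'D^{m+1}(2^m+D^{k+1})(2^k+2)D\le A''D^{m+k+3},
\end{equation}
with $A''=A''(\beta,\epsilon)$. By \eqref{eq:const}, $m+k+3=2^{O(\beta/\epsilon^2)}$.

The unions in (ii) allow stored routes to be redrawn. Suppose that we replace any pieces of a stored route by arbitrary directed trees with the same starts and ends, using loop edges to keep the route binary. We may also start the source piece at another source. Every status inside a new piece is a union of end statuses, so the result is an $\cF$-route.

\subsection{Performance Analysis}

\begin{proposition}\label{prop:swap}
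Every admissible $\lambda$ has an $\cF$-packing with load in $(1+\epsilon/2)\cX$.
\end{proposition}

\begin{IEEEproof}
By Lemma~\ref{lem:dual}, it suffices to prove $\sum_i\lambda_iW_\ell(i)\le1+21\eta$ for each normalized $\ell$. Take the packing, $\tau$, and $R$ fixed for $(\lambda,\ell)$, and the template chosen for its signature.

\emph{Step 1: leaving the source.} The \emph{value} of a route is the sum of $\St_\ell$ over the types of its relay pieces. Let $v(P)$ be the minimum of $4\beta$ and the values of the stored routes of this template whose source piece has pattern $P$.

Consider a source piece of the packing of $\lambda$, with source $i$, pattern $P$, and length $Z$. We claim that
\[
W_\ell(i)\le Z+k\delta+v(P).
\]
If a stored route attains $v(P)$, redraw all its pieces as shortest trees, start it at $i$, and apply \eqref{eq:move}. Otherwise $v(P)=4\beta$. In that case, follow the source piece to one destination with status $\cD$, and then follow the ordering in both directions using interval statuses.

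Let $Z_{\mathrm{src}}$ be the total length of the source pieces. We have $\|\lambda\|_1\le1$, $k\delta\le\eta$, and $\sum_P(\omega_P-\tilde\omega_P)v(P)\le4\eta$. Summing the claim gives
\begin{equation}\label{eq:step1}
\sum_i\lambda_iW_\ell(i)\le Z_{\mathrm{src}}+\sum_P\tilde\omega_Pv(P)+5\eta .
\end{equation}

\emph{Step 2: evaluating the template.} The stored routes have the same total profile as the template. By T1), the last sum in \eqref{eq:step1} is at most the total of $\St_\ell$ over all relay pieces of the template. We divide these pieces into three groups.
\begin{itemize}
\item The long pieces contribute at most $b$, by \eqref{eq:price} and T2).
\item Since $z\le(1+3\eta)h$, T3) gives $x'\in2\cX$. The short pieces that use $R$ thus have weight at most $2\eta/\tau$. Each has $\St_\ell\le2\tau$, so they contribute at most $4\eta$.
\item A short piece that avoids $R$ has $\St_\ell$ at most its own length. These pieces contribute at most $\ip{\ell}{x'|_{\cE\setminus R}}$.
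\end{itemize}
Now $Z_{\mathrm{src}}+Z_{\mathrm{long}}=\ip{\ell}{x^{\mathrm L}}$. Using \eqref{eq:b} and then \eqref{eq:sep}, we obtain
\begin{equation}\label{eq:step2}
\sum_i\lambda_iW_\ell(i)\le\ip{\ell}{x^{\mathrm L}+x'|_{\cE\setminus R}}+12\eta
\le\ip{\ell}{x^{\mathrm L}|_R+x'|_{\cE\setminus R}}+18\eta .
\end{equation}

\emph{Step 3: combining the loads.} The vectors $x^{\mathrm L}|_R$ and $x'|_{\cE\setminus R}$ come from different packings, but their supports are disjoint. Their sum is therefore at most $(1+2\eta)C$. Its cost is at most
\[
\ip{e}{x^{\mathrm L}}+z\le\ip{e}{x^{\mathrm L}+x^{\mathrm S}}+\eta h\le(1+3\eta)h .
\]
The sum lies in $(1+3\eta)\cX$, so the right side of \eqref{eq:step2} is at most $1+21\eta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Part a) follows from Proposition~\ref{prop:swap} and \eqref{eq:size} with $e=0$.

For part b), let $h_0=e_{\min}C_{\min}$. Take the union of the families for the budgets $h_t=(1+\epsilon/2)^th_0$, from $t=0$ up to the first budget exceeding $\ip{e}{C}$. Since $\rho\ge2$, there are $O(\epsilon^{-1}\log\rho)$ budgets.

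Let $\lambda\in\Lambda$ be nonzero. If $h^\star(\lambda)\ge h_0$, some budget lies between $h^\star(\lambda)$ and $(1+\epsilon/2)h^\star(\lambda)$. Proposition~\ref{prop:swap} then gives an $\cF$-packing of $\lambda$ with load at most $(1+\epsilon/2)C$ and cost at most $(1+\epsilon/2)^2h^\star(\lambda)$. If $h^\star(\lambda)<h_0$, scale an optimal packing up to cost $h_0$. Its load stays at most $C_{\min}$ on each link, so we may use budget $h_0$ and scale back, with the same conclusion. Finally, multiply the packing by $1-\epsilon\le(1+\epsilon/2)^{-2}$.
\end{IEEEproof}

\section{Lower Bounds on the Number of Queues}\label{sec:lower}

In this section, $0<\theta<1$ is the fraction of the stability region to be retained. The family may be chosen with full knowledge of the network.

\subsection{Two-Way Networks}

\begin{theorem}\label{thm:twoway}
Let $\beta\ge36/\theta$ and $k=2^{\lfloor\theta\beta/12\rfloor-2}$. For every multiple $D\ge2k^2$ of $k$, there is a $\beta$-two-way network with one source and $D$ destinations in which $\theta\Lambda\subseteq\Lambda_\cF$ implies
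\begin{equation}\label{eq:lb}
N>\frac1\beta\Big(\frac{D}{2k^2}\Big)^{k/\beta}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The source is joined to the destinations by many binary trees with thin reverse links. A tree can be used efficiently only by a status that resembles its leaf set, and a small family contains such a status for few trees. See Appendix~\ref{app:twoway}.
\end{IEEEproof}

Let $N_\theta(D,\beta)$ be the least number of statuses that suffices to retain $\theta\Lambda$ in every $\beta$-two-way network with $D$ destinations. Theorems~\ref{thm:main} and~\ref{thm:twoway} give the following.

\begin{corollary}
For every fixed $0<\theta<1$,
\[
\limsup_{D\to\infty}\frac{\log N_\theta(D,\beta)}{\log D}=2^{\Theta(\beta)}\qquad\text{as }\beta\to\infty .
\]
\end{corollary}

The exponential dependence on $\beta$ in Theorem~\ref{thm:main} is thus unavoidable. Taking $D=4k^2$ in \eqref{eq:lb} also shows that asymmetry $O(\log D)$ can already force $2^{\Omega(\sqrt D/\log D)}$ statuses.

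\subsection{Networks without Reverse Links}

\begin{theorem}\label{thm:oneway}
For every fixed $0<\theta<1$ and every sufficiently large prime $D$, there is an acyclic network with $D$ destinations and $O(D^2)$ links in which $\theta\Lambda\subseteq\Lambda_\cF$ implies $N\ge2^{\Omega(D)}$. The implied constants depend only on $\theta$.
\end{theorem}

\begin{IEEEproof}
Each source must divide the destinations between two relays. Which divisions avoid congestion depends on which other sources are active, and a small family can express too few divisions. See Appendix~\ref{app:oneway}.
\end{IEEEproof}

In this network, each single arrival vector is supported by $O(D^2)$ routes. The exponential number of queues is the price of not knowing the arrival vector, and Theorem~\ref{thm:main} shows that reverse links of comparable capacity remove it.

\begin{remark}
Both proofs count only the statuses that appear on links leaving a source. The lower bounds therefore do not depend on the two conventions adopted for Algorithm~\ref{alg}.
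\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Multicast Service Chain Delivery}

In the cloud network model of \cite{cai,zhang}, packets pass through a chain of $M-1$ functions. Nodes have processing capacities, and each function is available at some node. Routes lie in a layered graph with one copy of the network for each of the $M$ stages. They start in the first layer and have their leaves in the last.

An edge within a layer loads a link by the packet size at that stage. An edge between layers loads a processor by the work that the function requires. We assume that all sizes and amounts of work are positive. Let $\sigma$ bound the ratio of any two sizes and of any two amounts of work. The regions $\Lambda$ and $\Lambda_\cF$ are defined by packings as before, and each node keeps $MN$ queues.

\begin{proposition}\label{prop:agi}
If the physical network is $\beta$-two-way, Theorem~\ref{thm:main}a) holds for service chains, with $c=2^{O(\sigma\beta/\epsilon^2)}$ and $A=A(\beta,\epsilon,\sigma,M)$.
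\end{proposition}

\begin{IEEEproof}
Processing cannot be reversed, but every detour in our construction can stay within one layer. See Appendix~\ref{app:agi}.
\end{IEEEproof}

\subsection{Efficient Selection in Symmetric Networks}

Theorem~\ref{thm:main} bounds the online complexity. It makes no claim about the offline time needed to find the family. For full-duplex links of equal capacity, that time is also polynomial.

\begin{proposition}\label{prop:sym}
Fix $0<\epsilon<1$. In symmetric networks with rational capacities and no processing, a family satisfying Theorem~\ref{thm:main}a), with $c=(2/\epsilon)^{O(1/\epsilon)}$, can be computed in time polynomial in the input length.
\end{proposition}

\begin{IEEEproof}
In this case all pieces can be taken to be paths, and templates are found by linear programming. See Appendix~\ref{app:sym}.
\end{IEEEproof}

\section{Conclusions}\label{sec:conc}

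We studied how many destination-set queues decentralized multicast control needs, for one group and fixed known capacities. With reverse links of bounded asymmetry, polynomially many queues retain nearly the whole stability region, whatever the size of the network. The degree of the polynomial must grow exponentially with the asymmetry, and without reverse links exponentially many queues can be necessary.

The constants in our construction are far too large for direct use, and our bounds do not analyze the particular clustering heuristic of \cite{cai}. We have not determined the best dependence on $\epsilon$. We also do not treat several groups that compete for the same links at unknown rates.

\appendices

\section{Proof of Proposition~\ref{prop:queue}}\label{app:queue}

Let $\mu(t)$ be the vector of scheduled flows, and let $\Delta(t)$ be the one-slot change of $\|Q(t)\|_2^2/2$. Squaring the queue updates as in \cite{neely,cai} gives
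\[
\Delta(t)+Vh(t)\le B+\sum_ia_i(t)Q_i^{(\cD)}(t)-\ip{w}{\mu(t)} .
\]
The total inflow and outflow of a node, summed over its queues, are bounded independently of $\cF$. Hence so is $B$. Algorithm~\ref{alg} maximizes $\ip{w}{\mu}$ subject to the capacities, so the bound holds with any feasible flow vector $\mu^*$ on the right.

An $\cF$-packing with load $x\le C$ defines such a vector, with all duplications performed on loops. To check the loop capacity, consider a maximal connected part of a route placed at one node. If it has $t$ branching vertices, then it has $t+1$ exits, of which at most one is a delivery. So it makes at least $t$ transmissions.

The weights telescope along each route, giving $\ip{w}{\mu^*}=\sum_i\lambda_iQ_i^{(\cD)}(t)-V\ip{e}{x}$. Taking a cheapest packing, then expectations and time averages, proves the cost bound.

For the backlog, take an $\cF$-packing of $\lambda$ with load at most $(1-\zeta)C$. Add rate $\nu=\zeta C_{\min}/(|\cV|ND)$ at every queue, split it locally into singletons, and send these along simple paths. The added load is at most $\zeta C_{\min}$ per link. The resulting $\mu^*$ gives
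\[
\mathbb{E}\,\Delta(t)\le B+V\ip{e}{C}-\nu\,\mathbb{E}\|Q(t)\|_1 ,
\]
and averaging over time completes the proof.

\section{Proofs of Lemmas~\ref{lem:bd} and~\ref{lem:sep}}\label{app:pieces}

A \emph{detour} follows a walk to a destination and returns along the reverse walk. Its turning point is declared a waypoint. If the walk has no links, the detour consists of loop edges. Inserting a detour changes no status. When we modify a route at random, we replace it by its finitely many outcomes, weighted by their probabilities.

\subsection{Proof of Lemma~\ref{lem:bd}}

Take a packing with load $x\in\cX$, and let $r=\lceil2\beta/\eta\rceil$. For a branching vertex $v$ of a route, let $P_v$ be the path that enters the left child of $v$ and then takes the right child at every branching vertex until it reaches a leaf. These paths are edge-disjoint, since the last left turn at or above an edge determines the only path that can contain it.

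The \emph{rank} of $v$ is its number of branching proper ancestors. Choose a residue modulo $r$ uniformly at random. Just above every branching vertex $v$ whose rank has that residue, insert a detour along the image of $P_v$. The expected extra load is at most $(x+\bar x)/r\in\eta\cX$.

On a downward path within a piece, only the first branching vertex can have the chosen residue. The path therefore has at most $r$ branching vertices, and the piece has at most $2^r=k$ ends.

\subsection{Proof of Lemma~\ref{lem:sep}}

Start from the packing of Lemma~\ref{lem:bd}. Its load $y$ satisfies $\ip{\ell}{y}\le2$.

\subsubsection{Choosing the scale}
The numbers
\[
\psi_t=\max\{\ip{\ell}{y|_R}:\chi(R)\le\Gamma^t\},\qquad t=0,\dots,J,
\]
are nondecreasing and lie in $[0,2]$. Choose $t<J$ with $\psi_{t+1}-\psi_t\le\eta$, and let $R$ attain $\psi_t$. Set $\tau=\eta\Gamma^{-t}$ and $\gamma=\tau/(4k)$. Then $\chi(R)\le\eta/\tau$.

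\subsubsection{Supplying the detours}
Give node $i$ the demand $n_i=\gamma^{-1}\sum_jy_{ij}\ell_{ij}$. The total demand is at most $2/\gamma$. Consider weighted sets of paths that start at destinations, have load in $\frac{\eta}{2\beta}\cX$, and bring weight at most $n_i$ to each endpoint $i$. Paths with no links are allowed. Let $f$ be such a set of maximum total weight, and let $U$ be the set of nodes whose demand it does not meet.

Suppose that a set $f'$ of paths from destinations to $U$ had load in $\frac{\eta}{2\beta}\cX$ and weight above $2/\gamma$. For small $\alpha>0$, the set $(1-\alpha)f+\alpha f'$ would satisfy all constraints and be heavier than $f$. This is impossible, so the links with tail in $U$ have exposure at most $4\beta/(\eta\gamma)$.

The links of length above $\gamma$ have exposure at most $1/\gamma$, since $\ell$ is normalized. Let $R'$ be the union of these two link sets. Then
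\[
\chi(R\cup R')\le\frac\eta\tau+\frac{5\beta}{\eta\gamma}
=\Gamma^t\Big(1+\frac{20k\beta}{\eta^2}\Big)\le\Gamma^{t+1}.
\]
By the choice of $t$ and $R$,
\begin{equation}\label{eq:gap}
\ip{\ell}{y|_{R'\setminus R}}\le\eta .
\end{equation}

\subsubsection{Cutting the pieces}
Define the \emph{depth} of a route vertex as the length outside $R'$ of its path from the root. Choose $\xi$ uniformly in $[0,\gamma)$. Mark an edge if the half-open interval between the depths of its upper and lower vertices contains a point of $\xi+\gamma\mathbb{Z}$. An edge on a link $(i,j)\notin R'$ is marked with probability $\ell_{ij}/\gamma$, and no other edge is marked.

For each marked edge leaving node $i$, draw a path of $f$ ending at $i$, with probability proportional to its weight. Immediately before the edge, insert the detour that follows this path backward and then forward.

The expected weight of the marks at $i$ is at most $n_i$. Since $i\notin U$, this is the weight that $f$ brings to $i$. The extra load is therefore at most the load of $f$ plus its reversal, which lies in $\eta\cX$. The new packing has load in $(1+2\eta)\cX$. It is $k$-restricted, because the ends of a new piece are pairwise incomparable vertices of one subdivided old piece.

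\subsubsection{Bounding the length outside $R$}
On a downward path within a new piece, only the first old edge can be marked. That edge has length at most $\gamma$ outside $R'$. The other old edges cover a depth interval with no point of $\xi+\gamma\mathbb{Z}$, which also has length at most $\gamma$. So the old edges of a piece have length at most $2k\gamma=\tau/2$ outside $R'$.

Define the \emph{excess} of a piece as the length of its new edges and of its old edges in $R'\setminus R$. The length of a piece outside $R$ is at most $\tau/2$ plus its excess. By \eqref{eq:gap} and the bound on the extra load, the total excess is at most $2\eta$.

The source pieces, together with the relay pieces that use $R$, have weight at most $1+2\eta/\tau$. Their terms $\tau/2$ thus sum to at most $3\eta/2$. A relay piece that avoids $R$ and is longer than $\tau$ has length at most twice its excess. Altogether,
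\[
\ip{\ell}{x^{\mathrm L}|_{\cE\setminus R}}\le3\eta/2+4\eta\le6\eta .
\]

\section{Proof of Theorem~\ref{thm:twoway}}\label{app:twoway}

\subsection{The Network}

Write $k=2^r$ and $D=kp$, and note that $r\ge1$. The destinations are the pairs in $\{1,\dots,k\}\times\mathbb{Z}_p$. For each $f\in\mathbb{Z}_p^k$, create a \emph{gadget}. It is a complete binary tree with private internal nodes and leaf set $L_f=\{(a,f_a):1\le a\le k\}$, whose root is joined to the source. Downward links have capacity $1$, and upward links have capacity $1/\beta$. A link has \emph{level} $j$ if $2^j$ leaves lie below it, so the links at the source have level $r$.

The gadgets fall into $p^{k-1}$ classes $\{f+(u,\dots,u):u\in\mathbb{Z}_p\}$. The leaf sets of each class partition $\cD$. Hence rate $p^{k-1}$ lies in $\Lambda$.

\subsection{The Lengths}

Suppose that \eqref{eq:lb} fails, and let $t=\lceil k/\beta\rceil$. Call gadget $f$ \emph{matched} if some $q\in\cF$ has $|q|\le2k$ and $|q\cap L_f|\ge t$. The fraction of matched gadgets is at most
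\[
N\binom{2k}{t}p^{-t}\le N\Big(\frac{2k^2}{D}\Big)^{t}\le\frac1\beta .
\]
Give links of level $j$ length $2^j$ downward and $\beta2^j$ upward. In matched gadgets, raise the length of the downward link of level $r$ to $\beta k$. Before this change, each level of each gadget contributes $2k$ to $\ip{\ell}{C}$. Therefore
\begin{equation}\label{eq:vol}
\ip{\ell}{C}\le p^kk(2r+3).
\end{equation}

\subsection{Every Route Is Long}

Consider an $\cF$-route of length $Z$. An \emph{entry} is an edge on a downward link of level $r$. A destination is \emph{direct} if the path to its leaf has no upward edge after its last entry, and \emph{indirect} otherwise. We say that it is \emph{served} by that last entry. An entry into gadget $f$ serves at most $k$ direct destinations, all in $L_f$. We count the destinations in three groups.

(i) Charge each indirect destination to the last upward edge on its path. That edge has some level $j<r$ and length $\beta2^j$. It is charged at most $2^{j+1}$ times, since the path only descends afterward. So there are at most $2Z/\beta$ indirect destinations.

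(ii) Call an entry \emph{costly} if its gadget is matched or another entry lies below it in the route. In the first case, the entry has length $\beta k$. In the second, assign to it the first upward edge of level $r$ on the way to a later entry. That edge has length $\beta k$, and distinct entries receive distinct edges. So there are at most $Z/(\beta k)$ costly entries, and they serve at most $Z/\beta$ direct destinations.

(iii) Any other entry serves every member of its status $q$, say $a$ directly and $a'$ indirectly. Its gadget is not matched, so either $a\le t-1<k/\beta$, or $|q|>2k$ and hence $a\le k<a'$. In both cases $a\le k/\beta+a'$. There are at most $Z/k$ entries. By (i), these entries serve at most $Z/\beta+2Z/\beta$ direct destinations.

Thus $D\le6Z/\beta$. By Lemma~\ref{lem:dual} and \eqref{eq:vol}, every rate in $\Lambda_\cF$ is at most $6(2r+3)p^{k-1}/\beta$. This is less than $\theta p^{k-1}$, because $r\le\theta\beta/12-2$.

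\section{Proof of Theorem~\ref{thm:oneway}}\label{app:oneway}

\subsection{The Network}

Let $n=\lfloor12/\theta\rfloor+1$, $r=n^2$, and $p=r^{1-r}$. Let $D\ge r$ be prime, and identify $\cD$ with $\mathbb{Z}_D$. A \emph{site} is a pair $(u,z)\in\{0,\dots,r-1\}\times\mathbb{Z}_D$. For $d,y\in\mathbb{Z}_D$, the \emph{line} $(d,y)$ consists of the $r$ sites $(u,y+ud)$. Two distinct lines share at most one site.

Each site holds $r$ sources $(u,z,a)$, with $a\in\mathbb{Z}_r$. Each source has links of capacity $1$ to two private relays, numbered $b=0,1$. Each line $(d,y)$ has $2r$ \emph{ports} $(d,y,b,a')$, with $a'\in\mathbb{Z}_r$, and each of them has a link of capacity $n$ to destination $d$. For every $d$, relay $b$ of source $(u,z,a)$ has a link of capacity $1$ to port $(d,\,z-ud,\,b,\,a+bu)$. The network is acyclic and has $O(r^2D^2)$ links.

\subsection{The Arrival Vectors}

Activate one source at each site, with rate $1$. We claim that every such vector lies in $\Lambda$.

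Fix a line $(d,y)$, and view each of its $r$ active sources as an edge between its two ports. This bipartite graph is simple, since the difference of the two port indices determines $u$. Assign each edge to its port with $b=0$ if that port has degree at most $n$, and to its other port otherwise. Fewer than $n$ ports with $b=0$ have degree above $n$. Hence every port receives at most $n$ edges.

Each source now sends at most one copy to each relay, and reaches each destination through the assigned port. All capacities are respected, which proves the claim.

\subsection{The Lengths}

Choose the active sources independently and uniformly. A port is \emph{hot} if all $r$ active sources of its line are attached to it. This has probability $r^{-r}$. Give length $1$ to the link leaving each hot port, length $pD/(2n)$ to both links leaving each active source, and length $0$ to all other links. There are $2rD^2$ ports and $rD$ active sources, so
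\begin{equation}\label{eq:vol2}
\mathbb{E}\ip{\ell}{C}=2npD^2+npD^2=3npD^2 .
\end{equation}

Condition on a source $i$ being active. An $\cF$-route from $i$ with at least $n$ transmissions to the relays has length at least $pD/2$. In any other $\cF$-route, the set $Y$ of destinations reached through relay $0$ is a union of fewer than $n$ members of $\cF$. It therefore belongs to a fixed list of at most $(N+1)^n$ sets.

A given $Y$ determines one port for each destination. Each of these $D$ ports is hot with conditional probability $p$. The events are independent, because the lines through the site of $i$ are otherwise disjoint. By the Chernoff bound, fewer than $pD/2$ of the ports are hot with probability at most $\exp(-pD/8)$.

Suppose that $(N+1)^n\le\frac12\exp(pD/8)$. By a union bound, $W_\ell(i)\ge pD/2$ with conditional probability at least $1/2$. If $\theta\Lambda\subseteq\Lambda_\cF$, we may apply Lemma~\ref{lem:dual} to each outcome and take expectations. With \eqref{eq:vol2}, this gives
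\[
\theta\cdot rD\cdot\frac{pD}{4}\le3npD^2 ,
\]
that is, $\theta\le12/n$. This contradicts the choice of $n$. Hence $(N+1)^n>\frac12\exp(pD/8)$.

\section{Proof of Proposition~\ref{prop:agi}}\label{app:agi}

Choose units so that all sizes and amounts of work lie in $[1,\sigma]$. Loads, lengths, and the sets $R,R'$ are now indexed by \emph{resources}, meaning links and processors of positive capacity. The length of an edge is its load times the length of its resource. Reversal acts on links and is zero on processors. Put $\beta'=\sigma\beta$ in place of $\beta$ in \eqref{eq:const} and in the definition of $f$. The proof of Theorem~\ref{thm:main}a) then needs five changes.

(i) \emph{Waypoints.} A waypoint may be placed at a copy of a destination in any layer. Exposure is defined by layered walks that start at such copies. Types and patterns record layers, so their numbers are at most $(MD)^{k+1}$ and $2^{Mm}$. No end of a piece lies in an earlier layer than its start, and we omit such types.

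(ii) \emph{Detours.} A detour stays in the layer where it starts and follows the physical links of the prescribed walk. The extra loads in Appendix~\ref{app:pieces} grow by a factor of at most $\sigma$, which the use of $\beta'$ absorbs.

(iii) \emph{Separation.} The demand $n_i$ is $\gamma^{-1}$ times the total length of the edges leaving copies of node $i$. The set $f$ consists of physical paths carrying unit size. The set $R'$ contains the outgoing links and processors of the nodes in $U$, and all resources of length above $\gamma/\sigma$. A layered walk projects to a physical walk of no greater load, so
\[
\chi(R')\le\frac{4\beta'}{\eta\gamma}+\frac\sigma\gamma\le\frac{5\beta'}{\eta\gamma}.
\]
Every edge outside $R'$ has length at most $\gamma$, as the marking step requires.

(iv) \emph{Clusters.} Let $\dist_\ell$ be $\sigma$ times the physical distance. It bounds distances within every layer, and Lemma~\ref{lem:order} holds with $4\beta'$. Inequalities \eqref{eq:move} and \eqref{eq:price} follow as before.

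(v) \emph{Completing the processing.} Some route of the packing used in Lemma~\ref{lem:order} has length at most $2\beta$ under $\ell+\bar\ell$. This route executes every function and reaches every destination. A packet at any destination can therefore travel to a processor, pass the next function, and return, with total length at most $6\beta'$. Together with the ordering, this bounds by $10M\beta'$ both $\St_\ell$ on all types and the length needed to finish a delivery with interval statuses. Use $10M\beta'$ in place of $4\beta$ in the definition of $v(P)$, and round $\omega_P$ to multiples of $\eta/(3M\beta'2^{Mm})$. The rounding error in \eqref{eq:step1} is then still at most $4\eta$.

The number of clusterings is still at most $D^{m+1}$, so $M$ enters \eqref{eq:size} only through the constant factor. The remaining steps are unchanged.

\section{Proof of Proposition~\ref{prop:sym}}\label{app:sym}

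We use two classical results.
\begin{itemize}
\item \emph{Splitting off} \cite{frank,jackson}. In a directed multigraph where every node has equal in- and out-degree, any node can be removed by pairing its incoming and outgoing arcs into direct arcs, without changing the maximum number of arc-disjoint paths from any remaining node to any other.
\item \emph{Arborescence packing} \cite{edmonds}. If every nonempty node set that omits a root has incoming capacity at least $\omega$, then spanning arborescences from that root can be packed with total weight $\omega$. For rational data, such a packing can be found in polynomial time \cite{gls}.
\end{itemize}
We take $e=0$, and may assume that $\epsilon$ is rational.

\subsection{Pieces Can Be Paths}

We show that every $\lambda\in\Lambda$ has a $1$-restricted packing with load at most $C$. Since $\Lambda$ is a rational polytope, it suffices to treat rational $\lambda$. Scale $\lambda$ and $C$ to integers, and view capacities as parallel arcs.

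Add a node $o$, with $\lambda_i$ arcs in each direction between $o$ and source $i$. All in- and out-degrees agree, and $o$ has $\|\lambda\|_1$ arc-disjoint paths to each destination. Split off all nodes outside $\cD\cup\{o\}$, and pack arborescences from $o$ with total weight $\|\lambda\|_1$. The out-degree of $o$ is $\|\lambda\|_1$, so each arborescence leaves $o$ exactly once and all arcs leaving $o$ are saturated.

Undoing the splitting gives a packing of $\lambda$ that branches only at destinations. Make its routes binary with loop edges, and declare all branching vertices to be waypoints. Every piece is then a path.

This replaces Lemma~\ref{lem:bd}, and the rest of Section~\ref{sec:upper} holds with $k=\beta=1$. In particular, $m=(2/\epsilon)^{O(1/\epsilon)}$.

\subsection{Computing the Family}

Given a weighted set of $1$-restricted routes, let $\omega_u$ be the weight of those whose source piece ends at $u$. For $v\ne v'$, let $y^u_{vv'}$ be the weight of their relay pieces from $v$ to $v'$. Then
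\begin{equation}\label{eq:arb}
\sum_{v\notin X,\ v'\in X}y^u_{vv'}\ge\omega_u\qquad\text{for all }\emptyset\ne X\subseteq\cD\setminus\{u\}.
\end{equation}
These constraints can be separated by minimum-cut computations. Conversely, in any nonnegative solution of \eqref{eq:arb}, each $y^u$ dominates a packing of arborescences on $\cD$ with root $u$ and total weight $\omega_u$. Each arborescence gives a $1$-restricted route. The loop edges needed to make it binary are pieces of type $(v,\{v\})$, which we tag short. By \eqref{eq:price}, their price is at most $\eta\tau$ in every signature that occurs.

First maximize $\sum_u\omega_u$ subject to \eqref{eq:arb} and the requirement that the demands $\sum_uy^u$, together with a flow $\omega_u$ from the sources to each $u$, can be routed within $C$. This linear program gives the normalization of Section~\ref{sec:upper} and a packing from which the orderings of Lemma~\ref{lem:order} are computed.

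Next enumerate all $A'D^{m+1}$ candidate signatures. For each, write $\sum_uy^u=y^{\mathrm L}+y^{\mathrm S}$ with nonnegative terms. Condition T1) is linear in the $\omega_u$, and T2) is linear in $y^{\mathrm L}$. Condition T3) says that $y^{\mathrm S}$ is supported on pairs of price at most $2\tau$ and can be routed as a multicommodity flow within $(1+2\eta)C$. A linear program therefore finds a template for every signature that occurs. Candidates whose program is infeasible are skipped.

The stored routes are obtained by linear algebra, and their statuses are read off the arborescences. Candidates that do not occur only add statuses, within the bound \eqref{eq:size}. For fixed $\epsilon$, all steps take polynomial time.

\end{document}
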